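# Sharp coverage bounds and a covariance correction for calibrated Bayesian inference in stepped-wedge cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrated Bayesian inference for stepped-wedge trials adds a posterior variance to a cluster bootstrap variance computed without refitting. Its justification assumes that the posterior contracts fast enough to make the added term negligible. We determine what happens when that term matters. We consider a correctly specified model with additive period-specific treatment effects and an arbitrary prior, subject to bounded fourth moments, on the covariate effects. The model-robust estimator is then asymptotically normal over the randomization, even if the posterior for the regression does not contract. The calibrated variance omits a covariance but retains at least half of the true variance, so nominal 95% intervals have asymptotic coverage of at least 83.4%. With known variance components the fraction improves to $(3+\rho)/(4+4\rho)$, where $1-\rho^2$ is the efficiency of the within-period analysis relative to generalized least squares. Both bounds are sharp. Adding the two standard errors is the smallest generally valid way to combine them, and a posterior covariance correction gives asymptotically exact coverage. The guarantees hold outside a set of outcomes with vanishing prior predictive probability.

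**Keywords:** Bayesian causal inference; cluster bootstrap; model-robust standardization; overfitting; stepped-wedge designs

## 1 Introduction

### 1.1 Background

In a stepped-wedge cluster-randomized trial, clusters start an intervention at randomly assigned times. Model-robust standardization (Fang et al., 2026) analyzes such a trial by comparing regression residuals between treated and control clusters within each period. Liu et al. (2026) obtain the regression from a Bayesian working model. They estimate the variance by adding the estimator's posterior variance to a cluster bootstrap variance in which the posterior is held fixed. This *calibrated variance* originates with Antonelli et al. (2022) and was adapted to parallel-arm trials by Liu et al. (2025). Related corrections appear in Shin and Antonelli (2023) and arXiv:2612.39181.

The posterior term is meant to account for uncertainty in a flexible regression. However, the consistency theorem of Liu et al. (2026) assumes contraction faster than $I^{-1/4}$, where $I$ is the number of clusters. It is proved by showing that the posterior term is negligible. They also suggest that the calibrated variance tends to be conservative under misspecification. Neither statement describes a regression whose complexity is comparable to the number of clusters.

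### 1.2 Objectives and contributions

When the regression overfits, the bootstrap sees residuals that are too small. We ask whether the posterior variance makes up the difference and, if it does not, how far coverage can fall.

We obtain three results, none of which requires the posterior for the regression to contract.

1. We find the limiting randomization distribution of the estimator, uniformly over priors. Its variance can be estimated from the draws that the procedure already produces.
2. We show that the calibrated variance can fall short by a factor of at most two, and we refine this bound using the design. When the standardization weights are efficient, the calibrated variance is never asymptotically conservative.
3. We show that the bounds are sharp, already in correctly specified linear models.

The closest earlier results are of two kinds. For least squares with many covariates, Cattaneo et al. (2018) show that residual-based variances need correction. For posterior means, Efron (2015) and Giordano and Broderick (2023) obtain frequentist variances from posterior covariances by local linearization. Here the posterior mean may be nonlinear, high-dimensional and inconsistent.

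The proof uses the two-copy argument for random projections of Diaconis and Freedman (1984), which is also the basis of the cavity method. Van den Boom et al. (2021) use approximate normality of such projections to handle Bayesian nuisance parameters. The concentration property we need is usually proved after perturbing or averaging the model (Barbier, 2021). Lemma 1 gives it for each prior and noise level. That lemma is close in spirit to the mean squared error calculations of Guo et al. (2011) and Dytso et al. (2018).

Section 2 defines the model and estimators. Section 3 gives the main results, Section 4 establishes sharpness, and Section 5 gives numerical illustrations. Section 6 discusses the scope of the results. Proofs are in the appendices.

## 2 Estimands and model-assisted estimation

### 2.1 Notation and setup

There are $I$ clusters and $J\ge3$ periods, with roll-out periods $\mathcal J=\{2,\dots,J-1\}$. Cluster $i$ adopts treatment in period $A_i$. Write $Z_{ij}=\mathbb I(j\ge A_i)$ and $\pi_j=P(Z_{ij}=1)$. Cell $(i,j)$ contains $N_{ij}\ge1$ individuals with outcomes $Y_{ijk}$.

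We condition on covariates, sizes and estimand weights. A bar denotes a cell mean under the individual-level weights, and $\omega_{ij}$ is the total weight of the cell. If $\omega_{ij}=0$, the bar denotes the unweighted mean. Set

$$
\bar\omega_j=\frac1I\sum_i\omega_{ij},\qquad \lambda_j=\frac{\bar\omega_j}{\sum_{s\in\mathcal J}\bar\omega_s},\qquad j\in\mathcal J .
$$

**Assumption 1 (Design).** The $A_i$ are independent and identically distributed, and are independent of all random terms in model (1) below. For $j\in\mathcal J$, we have $0<\pi_j<1$, $0\le\omega_{ij}\le C$ and $\bar\omega_j\ge1/C$.

Subgroup weights with empty cells are allowed.

### 2.2 The Bayesian working model

Consider

$$
Y_{ijk}=\beta_{ij}+\theta_jZ_{ij}+f_{ijk}+\eta_{ijk}+e_{ij},\qquad \theta_1=\theta_J=0. \tag{1}
$$

The working regression is $\beta_{ij}+\theta_jZ_{ij}+f_{ijk}$, and $\eta+e$ is the error. The vector $\beta$ lies in a linear space $\mathcal B\subset\mathbb R^{IJ}$ spanned by the period indicators and any chosen cell-level covariates. Both $\beta$ and $\theta=(\theta_j)_{j\in\mathcal J}$ have flat priors.

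**Assumption 2 (Model).** The pair $(f,\eta)$ has an arbitrary joint prior $\Pi$ with $E(f_{ijk}^4+\eta_{ijk}^4)\le C$. Independently of this pair, the vectors $e_i=(e_{i1},\dots,e_{iJ})^\top$ are independent $N(0,\Sigma_i)$, where $\Sigma_i$ is known and has eigenvalues in $[1/C,C]$. The data follow this model at arbitrary fixed values $\beta^\circ,\theta^\circ$.

For example, $f$ may have a Gaussian process, spike-and-slab or additive regression tree prior, with treatment kept outside the trees.

The usual mixed-model error $\alpha_i+\delta_{ij}+\epsilon_{ijk}$ is covered in two ways.

- **Known variance components.** Let $e_{ij}$ be the cell mean of the error and $\eta_{ijk}$ the deviation from it. For overall estimands, $\bar\eta=0$.
- **Unknown variance components.** Allow any prior under which they have bounded second moments and $\sigma_\delta^2+\sigma_\epsilon^2/N_{ij}\ge\sigma_0^2>0$. Split off independent terms $e_{ij}\sim N(0,\sigma_0^2)$ and place the rest in $\eta$.

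Let $D_i$ be the $J\times(J-2)$ matrix whose $(j,j)$ entry is $Z_{ij}-\pi_j$ for $j\in\mathcal J$, with all other entries zero. Stack these matrices into $D$. Let $H$ be the orthogonal projection onto $\mathcal B^\perp$.

**Assumption 3 (No saturation).** The smallest eigenvalue of $I^{-1}E(D^\top HD)$ is at least $1/C$.

This holds when $\mathcal B$ contains only period effects. It also permits $\dim\mathcal B$ proportional to $I$.

Limits are taken as $I\to\infty$, with $J$, $C$ and the law of $A_i$ fixed. Everything else, including $\Pi$, may change with $I$. The results are therefore uniform over priors.

### 2.3 Estimators and variance formulas

The estimand is $\Delta=\lambda^\top\theta^\circ$. For a posterior draw, g-computation and model-robust standardization reduce to

$$
\Delta^{\rm mb}=\lambda^\top\theta,\qquad
\Delta^{\rm mr}=\sum_i\sum_{j\in\mathcal J}w_{ij}(\bar Y_{ij}-\beta_{ij}-\bar f_{ij}),
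$$

where

$$
w_{ij}=\lambda_j\omega_{ij}\left\{\frac{Z_{ij}}{\sum_l\omega_{lj}Z_{lj}}-\frac{1-Z_{ij}}{\sum_l\omega_{lj}(1-Z_{lj})}\right\}.
$$

Write $\mathcal O$ for the data, $\widehat\Delta=E(\Delta^{\rm mr}\mid\mathcal O)$ and $V_p=\operatorname{Var}(\Delta^{\rm mr}\mid\mathcal O)$.

Let $V_b$ be the variance of $\widehat\Delta$ when whole clusters are resampled without refitting. Resamples with a zero denominator are discarded. Because we condition on the weights, $\lambda$ is held fixed. For the overall vertical-cluster estimand, where $\omega_{ij}=1$, this changes nothing. We ignore Monte Carlo error. Procedures may be defined arbitrarily when an observed denominator vanishes or the posterior is improper, which has probability tending to zero.

The calibrated variance is

$$
V_{\rm cal}=V_b+V_p .
$$

We compare it with

$$
V_{\rm sum}=\bigl(\sqrt{V_b}+\sqrt{V_p}\bigr)^2
$$

and

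$$
V_{\rm cov}=V_b+2\operatorname{Cov}(\Delta^{\rm mr},\Delta^{\rm mb}\mid\mathcal O)-K^\top\operatorname{Var}(\theta\mid\mathcal O)^{-1}K,
\qquad K=\operatorname{Cov}(\theta,\Delta^{\rm mr}\mid\mathcal O).
$$

Neither alternative needs further model fitting. A negative $V_{\rm cov}$ is replaced by zero.

## 3 Calibrated inference without posterior contraction

Each variance $V$ gives an interval $\widehat\Delta\pm z\sqrt V$, with nominal level $2\Phi(z)-1$. We evaluate coverage over the randomization, conditionally on $(f,\eta,e)$, and hence on all potential outcomes. *Asymptotic coverage at least $p$* means that this conditional probability is at least $p-o_p(1)$.

Such a bound also gives frequentist coverage at all parameter values outside a set of vanishing prior probability. If $f=0$ and the variance components are known, it holds at every value of the remaining parameters $(\beta^\circ,\theta^\circ)$.

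### 3.1 The limiting distribution and an exact correction

**Theorem 1.** *Under Assumptions 1–3, there is a positive random variable $v$, determined by $(f,\eta,e)$, such that $v$ and $1/v$ are bounded in probability and*

$$
\sup_x\left|P\left\{\frac{\sqrt I(\widehat\Delta-\Delta)}{\sqrt v}\le x\;\middle|\;f,\eta,e\right\}-\Phi(x)\right|\xrightarrow{p}0,
\qquad \frac{IV_{\rm cov}}v\xrightarrow{p}1 .
$$

*Hence the interval based on $V_{\rm cov}$ has asymptotically exact coverage.*

The proof splits the estimation error into two parts. The first is the chance imbalance in the residuals that would be fitted if $\theta^\circ$ were known. The bootstrap estimates its variance. The second arises because an error in $\theta$ is partly absorbed by the fitted regression. Its variance is contained in $V_p$. Both parts are driven by the same randomization, and $V_{\rm cal}$ omits their covariance.

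### 3.2 How far the calibrated variance can fall short

Define the vectors $q_i\in\mathbb R^{J-2}$ and the quantities

$$
q_{ij}=\frac{\lambda_j\omega_{ij}}{\bar\omega_j\pi_j(1-\pi_j)},\qquad
v_0=\frac1I\sum_iq_i^\top E(D_i^\top\Sigma_iD_i)q_i,\qquad
Q=\frac1I\sum_iE(D_i^\top\Sigma_i^{-1}D_i).
$$

Suppose that $\bar\eta=0$ and the covariate effects are known. Then $v_0/I$ is the first-order variance of the model-robust estimator, while $\lambda^\top Q^{-1}\lambda/I$ is that of generalized least squares. Define $\rho\in[0,1)$ by

$$
1-\rho^2=\lambda^\top Q^{-1}\lambda/v_0 .
$$

Thus $\rho$ measures the precision lost by using only within-period comparisons with the prescribed weights. It does not depend on the prior.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(a) We have*

$$
\frac{IV_{\rm sum}}v\ge1-o_p(1),\qquad \frac{IV_{\rm cal}}v\ge\frac12-o_p(1).
$$

*(b) If $\bar\eta=0$, then*

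$$
\frac{IV_{\rm cal}}v\ge\frac{3+\rho}{4(1+\rho)}-o_p(1).
$$

*(c) Suppose also that $\rho=0$, and put $\kappa=1-IV_b/v_0$. Then $\kappa\ge-o_p(1)$ and*

$$
IV_{\rm cal}=v-\kappa v_0+o_p(1).
$$

*With one roll-out period, $IV_{\rm cal}/v=1-\kappa+\kappa^2+o_p(1)$, whatever the prior.*

For nominal 95% intervals, the consequences are as follows.

| Variance | Additional condition | Asymptotic coverage |
|---|---|---|
| $V_{\rm cal}$ | none | at least 83.4% |
| $V_{\rm cal}$ | $\bar\eta=0$, $\rho=0$ | between 91.0% and 95% |
| $V_{\rm sum}$ | none | at least 95% |
| $V_{\rm cov}$ | none | 95% |

In part (c), $\kappa$ is the fraction of residual variance removed by overfitting. The condition $\rho=0$ holds, for example, for independent cell means with inverse-variance weights. In that setting, every prior for which $\kappa$ stays away from zero produces undercoverage.

Both alternatives agree with the calibrated variance when the posterior term is negligible, whether or not the model is correct. If $V_p=o_p(V_b)$, then $V_{\rm sum}/V_{\rm cal}\to1$ in probability. If also $\operatorname{Var}(\Delta^{\rm mb}\mid\mathcal O)=O_p(V_b)$, the Cauchy–Schwarz inequality gives the same conclusion for $V_{\rm cov}$.

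## 4 Sharpness

### 4.1 Correctly specified linear models

**Theorem 3.** *Fix $J\ge3$ and any roll-out distribution allowed by Assumption 1. Consider models satisfying Assumptions 1–3 for some $C$, with $f=0$, $\bar\eta=0$ and $\omega_{ij}=1$.*

*(a) For every limiting value $\rho\in[0,1)$, some such sequence attains the bound in Theorem 2(b). In particular, the constant $1/2$ in Theorem 2(a) cannot be increased.*

*(b) Let $G\ge0$ be continuous and positively homogeneous of degree one. If*

$$
\widehat\Delta\pm z\,G\bigl(\sqrt{V_b},\sqrt{V_p}\bigr)
$$

*has at least nominal asymptotic coverage in all these models, then $G(s,t)\ge s+t$ for all $s,t\ge0$.*

*(c) The limit of $IV_{\rm cal}/v$ can also be arbitrarily large.*

The worst cases arise when the regression has enough freedom to fit the most precisely measured clusters exactly. The example for part (c) uses the crossover structure. Within-cluster comparisons determine $\theta$ accurately, while cluster-level covariate effects remain uncertain and inflate $V_p$. Parts (a) and (c) together show that no constant multiple of $V_{\rm cal}$ is exact.

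### 4.2 Some agreement between prior and truth is necessary

The exceptional set in Section 3 cannot be removed. Take $N_{ij}=\omega_{ij}=1$, $\eta=0$ and identity matrices $\Sigma_i$, and let $\mathcal B$ contain only period effects. Give the $f_{ij}$ independent $N(0,b)$ priors, but generate them independently from $N(0,b_0)$. Put

$$
g=\sum_{j\in\mathcal J}\frac{\lambda_j^2}{\pi_j(1-\pi_j)}. \tag{2}
$$

The posterior mean of $f$ is $b/(1+b)$ times the residual from the period-by-arm means. Hence $\widehat\Delta$ is the unadjusted estimator, with asymptotic variance $g(1+b_0)/I$. The bootstrap sees these residuals divided by $1+b$. Under the working model, $w^\top f$ is independent of them, so $V_p=b|w|^2$, where $I|w|^2\to g$.

The ratio of the calibrated variance to the true asymptotic variance therefore tends to

$$
\frac1{(1+b)^2}+\frac b{1+b_0},
$$

which can be arbitrarily small. There is no positive coverage bound under unrestricted misspecification of the prior.

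## 5 Numerical illustrations

Take the four-period design and variance components in the simulations of Liu et al. (2026), with every cell size set to 30. Then $\Sigma_i=0.08\,\mathrm{Id}+0.05\,\mathbf 1\mathbf 1^\top$, $v_0=0.349$ and $\lambda^\top Q^{-1}\lambda=0.246$. Thus $\rho=0.54$. Theorem 2(b) gives a variance ratio of at least $0.574$ and asymptotic coverage of at least 86.2%.

The choice of combination can matter even when $V_p$ looks small. For the overall horizontal-cluster effect in the Trauma Survivors Outcomes and Support trial, Liu et al. (2026, Appendix 5) report model-robust linear mixed model intervals with half-widths 1.645 before calibration and 4.829 after it. Treating the first interval as normal implies a bootstrap half-width of 4.54. Adding variances increases this by 6%, whereas adding standard errors increases it by 36%, to about 6.2. This is arithmetic on published summaries and does not check our assumptions for that trial.

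## 6 Discussion

The posterior term in the calibrated variance does not generally compensate for overfitting, even under a correct model. The shortfall is nevertheless bounded uniformly over priors. Adding standard errors protects against the worst case, and the covariance between model-robust and g-computation draws yields an exact correction.

The results are asymptotic in the number of clusters and use independently assigned adoption times. They require additive period-specific treatment effects and a Gaussian error component. They do not cover treatment-by-covariate interactions, including tree models that split on treatment. In those models, knowing $\theta$ no longer makes the fitted residuals independent of the randomization. Section 4.2 also shows why the guarantees should not be read as protection against an arbitrarily wrong prior.

## Preliminaries: Notation and two lemmas

The constant $C$ may change between lines. Write $A=(A_i)$ and $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_I)$.

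Let $y^\circ$ be the vector of unweighted cell means of the true $f+\eta+e$. Let $\mathcal W$ collect its within-cell deviations, which are observed and do not involve $e$. Put $\mathcal Y=\sigma(\mathcal W,Hy^\circ)$. This is the information about $(f,\eta,e)$ that would be available if $\theta^\circ$ were known. It is independent of $A$.

Write $\langle\cdot\rangle$ for expectation over a fresh copy of $(f,\eta,e)$ drawn conditionally on $\mathcal Y$, with $A$ held fixed. Define

$$
u_{ij}=\bar\eta_{ij}+e_{ij}-\frac{\sum_l\omega_{lj}(\bar\eta_{lj}+e_{lj})}{\sum_l\omega_{lj}}\qquad(j\in\mathcal J),
$$

with $u_{i1}=u_{iJ}=0$, and

$$
\xi=\frac1{\sqrt I}\sum_iD_i^\top\Sigma_i^{-1}e_i,\qquad
a_j=\frac1{\sqrt I}\sum_iq_{ij}(Z_{ij}-\pi_j)u_{ij},\qquad a=\sum_{j\in\mathcal J}a_j .
$$

Set $\hat e=\langle e\rangle$, $\hat u=\langle u\rangle$, $\hat\xi=\langle\xi\rangle$ and $\hat a=\langle a\rangle$. A subscript $A$ denotes averaging over the randomization only. The quantities

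$$
F=\operatorname{Var}_A(\hat\xi),\qquad c=\operatorname{Cov}_A(\hat\xi,\hat a),\qquad v_b=\operatorname{Var}_A(\hat a),\qquad k=\lambda-c
$$

are $\mathcal Y$-measurable and bounded in probability.

**Lemma 1.** *Let $N$ be standard Gaussian in $\mathbb R^n$ and independent of $(S,\mathcal W)$, where $S$ is any random vector. For an orthogonal projection $P$, let $\Gamma=\operatorname{Var}\{N\mid P(S+N),\mathcal W\}$. Then*

$$
E\operatorname{tr}(\Gamma^2)\le6n^{3/2}.
$$

*Proof.* First let $P$ be the identity. The function $s(y)=E(S\mid S+N=y,\mathcal W)$ is smooth. Its Jacobian is $\Gamma$, and its second derivatives are, up to sign, conditional third cumulants of $N$. Also

$$
s(S+N)-S=N-E(N\mid S+N,\mathcal W).
$$

All these quantities therefore have moments of every order.

Put $R(x)=|s(S+x)-S|^2$, and let $\nabla^2$ denote the Laplacian. Gaussian integration by parts, conditional on $(S,\mathcal W)$, gives

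$$
E\{(|N|^2-n)R(N)\}=E\nabla^2R(N)=2E\operatorname{tr}(\Gamma^2)+2E\{(s-S)^\top\nabla^2s\}.
$$

The last term vanishes on conditioning on $(S+N,\mathcal W)$. Now $\operatorname{Var}(|N|^2)=2n$ and $ER(N)^2\le16E|N|^4\le48n^2$. The Cauchy–Schwarz inequality gives $E\operatorname{tr}(\Gamma^2)\le5n^{3/2}$.

For general $P$, apply this on its range. The orthogonal component of $N$ is independent of $(PN,S,\mathcal W)$ and adds at most $n$. ∎

Apply Lemma 1 with $N=\Sigma^{-1/2}e$, with $S+N=\Sigma^{-1/2}y^\circ$, and with $P$ projecting onto $(\Sigma^{-1/2}\mathcal B)^\perp$. This yields

$$
\|\operatorname{Var}(e\mid\mathcal Y)\|_{\rm op}=O_p(I^{3/4}). \tag{A1}
$$

Let $\mathcal G$ be the event that the smallest eigenvalue of $D^\top HD/I$ is at least half the lower bound in Assumption 3. Each entry of $D^\top HD$ is a quadratic form in independent, bounded, centered vectors. Its variance is at most $C\operatorname{tr}(H^2)\le CI$. Hence $P(\mathcal G)\to1$.

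Put

$$
t=\sqrt I(\theta-\theta^\circ),\qquad Q_I=D^\top\Sigma^{-1}D/I,\qquad L_t=\exp(t^\top\xi-t^\top Q_It/2).
$$

The matrix $Q_I$ is bounded, and $Q_I-Q=o_p(1)$.

**Lemma 2.** *On $\mathcal G$, the posterior can be represented by*

$$
E\{\psi(t,u)\mid\mathcal O\}=\frac{\int\langle\psi(t,u)L_t\rangle\,dt}{\int\langle L_t\rangle\,dt},
\qquad
\sqrt I(\Delta^{\rm mr}-\Delta)=\sum_{j\in\mathcal J}\gamma_ja_j, \tag{A2}
$$

*where $\gamma_j$ depends only on $A$ and tends to one in probability. Moreover,*

$$
E\Bigl[\mathbb I_{\mathcal G}\,E\Bigl\{|t|^4+\sum_ja_j^4+(|u|^2/I)^2\Bigm|\mathcal O\Bigr\}\Bigr]\le C. \tag{A3}
$$

*Proof.* Let $m=m(f,\eta)$ be the vector of unweighted cell means of $f+\eta$, and let $\varphi$ be the density of $e$. For any subspace $\mathcal B'$, consider the conditional law of $(f,\eta,e)$ given $\mathcal W$ and $y^\circ$ modulo $\mathcal B'$. It is obtained by normalizing

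$$
\Pi(df,d\eta\mid\mathcal W)\,\varphi(y^\circ-m-b)\,db,\qquad b\in\mathcal B', \tag{A4}
$$

and setting $e=y^\circ-m-b$.

In the posterior, substitute $b_{ij}=\beta_{ij}-\beta^\circ_{ij}+\pi_jt_j/\sqrt I$, with $t_1=t_J=0$. Since $\mathcal B$ contains the period effects, the posterior is proportional to

$$
\Pi(df,d\eta\mid\mathcal W)\,\varphi(y^\circ-m-b-Dt/\sqrt I)\,db\,dt,\qquad b\in\mathcal B .
$$

Set $e=y^\circ-m-b$. The identity $\varphi(e-Dt/\sqrt I)=\varphi(e)L_t$ proves the first part of (A2).

For the same draw, $\bar Y_{ij}-\theta_j^\circ Z_{ij}-\beta_{ij}-\bar f_{ij}$ equals $u_{ij}$ plus a period constant. We have $\sum_iw_{ij}=0$, $\sum_iw_{ij}Z_{ij}=\lambda_j$ and $\sum_i\omega_{ij}u_{ij}=0$. These identities give the second part, with

$$
\gamma_j=\frac{\pi_j(1-\pi_j)}{\hat\pi_j(1-\hat\pi_j)},\qquad \hat\pi_j=\frac{\sum_i\omega_{ij}Z_{ij}}{\sum_i\omega_{ij}} .
$$

For (A3), put $e'=e-Dt/\sqrt I$. Apply (A4) with $\mathcal B'=\mathcal B+\operatorname{span}(D)$. It shows that the posterior draw $(f,\eta,e')$ is a conditional copy of the true triple. Given only $A$, it therefore has the same law as that triple. With $y'=m+e'$,

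$$
t=\sqrt I\,(D^\top HD)^{-1}D^\top H(y^\circ-y').
$$

For fixed $y$, independence and boundedness give $E_A|D^\top y|^4\le C|y|^4$. Since $E|y^\circ|^4\le CI^2$, the bound for $t$ follows.

The same reasoning bounds the required moments of $a'_j$ and $u'$, defined using $e'$. Finally, $|u_{ij}-u'_{ij}|\le C|t|/\sqrt I$, so $|a_j-a'_j|\le C|t|$. This proves (A3). ∎

## Appendix 1. Proof of Theorem 1: Limiting distribution and variance estimation

### Expansion of the posterior

Write $\ell(t)=\exp(t^\top\hat\xi-t^\top Ft/2)$ and $\tilde a=a-\hat a$.

**Lemma 3.** *For each fixed $t$, the following tend to zero in $L^2$:*

$$
\langle L_t\rangle-\ell(t),\qquad
\langle(\tilde a-k^\top t)L_t\rangle,\qquad
I^{-1/2}\bigl|\langle(u-\hat u)L_t\rangle\bigr|. \tag{A5}
$$

*If $\bar\eta=0$, so does*

$$
\bigl\langle\{(\tilde a-k^\top t)^2-(v_0-v_b)\}L_t\bigr\rangle. \tag{A6}
$$

*Their $L^2$ norms are bounded uniformly in $I$ and locally uniformly in $t$.*

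*Proof.* Take two copies, labelled 1 and 2, that are independent given $\mathcal Y$. Each has the original marginal law, and they are independent of $A$.

**Step 1: Covariances over the randomization.** Suppose that $|y|^2=O_p(I)$ and that $y$ is independent of copy 1 given $\mathcal Y$. Let $M$ be a deterministic matrix of bounded operator norm. Given $(\mathcal Y,y)$, the second moment of $I^{-1}y^\top M(e^1-\hat e)$ is at most

$$
CI^{-2}|y|^2\,\|\operatorname{Var}(e\mid\mathcal Y)\|_{\rm op}=O_p(I^{-1/4}), \tag{A7}
$$

by (A1). Every entry of the randomization covariance between $\xi^1-\hat\xi$ and any of $\hat\xi,\hat a,\xi^2,a^2$ has this form. These covariances are therefore $o_p(1)$.

The law of large numbers for the independent $e_i^1$ gives $\operatorname{Var}_A(\xi^1)=Q+o_p(1)$. Also

$$
\operatorname{Cov}_A(\xi^1,a^1)=\frac1I\sum_iE_A\{D_i^\top\Sigma_i^{-1}e_i^1(u_i^1)^\top D_i\}q_i .
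$$

The contribution of $\eta^1$ is $o_p(1)$, since it is independent of $e^1$. Centering $e^1$ within periods also changes the sum by $o_p(1)$. What remains concentrates at $I^{-1}\sum_iE(D_i^\top D_i)q_i=\lambda$.

Put $d^r=\operatorname{Cov}_A(\hat\xi,\tilde a^r)$ for $r=1,2$. Up to $o_p(1)$, we have shown

$$
\begin{gathered}
\operatorname{Var}_A(\xi^1)=Q,\qquad
\operatorname{Cov}_A(\xi^1,\xi^2)=\operatorname{Cov}_A(\xi^1,\hat\xi)=F,\\
\operatorname{Cov}_A(\xi^1,a^1)=\lambda,\qquad
\operatorname{Cov}_A(\xi^1,\hat a)=c,\qquad
\operatorname{Cov}_A(\xi^2,a^1)=c+d^1 .
\end{gathered} \tag{A8}
$$

The same relations hold with the copies exchanged.

**Step 2: Passage to a Gaussian limit.** Given $\mathcal Y$ and the copies, the vector

$$
X=(\hat\xi,\hat a,\xi^1,a^1,\xi^2,a^2)
$$

is a sum of independent centered cluster terms. The sum of their conditional fourth moments is $O_p(I^{-1})$.

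From any subsequence, extract another along which $Q,\lambda,v_0$ converge and the pair

$$
\operatorname{Var}_A(X),\qquad U=(u^1-\hat u)^\top(u^2-\hat u)/I
$$

converges in law. By Lyapunov's theorem, $X$ converges jointly with this pair. Given the limiting pair, the limit of $X$ is centered Gaussian with the limiting covariance. In this limit (A8) holds exactly. In particular, $Q-F=\operatorname{Var}_A(\xi^1-\hat\xi)$ is positive semidefinite.

We next check uniform integrability. Given $A$, each $\xi^r$ is Gaussian with bounded covariance. Thus $L_t^r$ has bounded moments of every order, locally uniformly in $t$. So does $\ell(t)\le\langle e^{t^\top\xi}\rangle$.

The variables $\tilde a^r,k,d^r$ are bounded in $L^3$. The variables $U$ and $\operatorname{Cov}_A(\tilde a^1,\tilde a^2)$ are bounded in $L^2$. Hölder's inequality therefore permits passage to the limit in the expectations below. It also gives the stated norm bounds.

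**Step 3: Second moments.** In the Gaussian limit, each of $L_t^1L_t^2$, $L_t^1\ell(t)$ and $\ell(t)^2$ has conditional mean $e^{t^\top Ft}$. Hence

$$
E\{\langle L_t\rangle-\ell(t)\}^2\to0 .
$$

By (A8), the limiting covariance of $\xi^1+\xi^2$ with $\tilde a^r$ is $k+d^r$. Exponentially tilting a Gaussian vector shifts its mean and preserves its covariance. Therefore

$$
E\bigl[\langle(\tilde a-k^\top t)L_t\rangle^2\bigr]\to
E\Bigl[e^{t^\top Ft}\bigl\{(t^\top d^1)(t^\top d^2)+\operatorname{Cov}_A(\tilde a^1,\tilde a^2)\bigr\}\Bigr]
$$

and

$$
I^{-1}E\bigl|\langle(u-\hat u)L_t\rangle\bigr|^2\to E\bigl(e^{t^\top Ft}U\bigr),
$$

where the right sides refer to the limit law.

Before taking limits, both $U$ and the expression in braces have conditional mean zero given $\mathcal Y$. Their products with the bounded, $\mathcal Y$-measurable variable $\min(e^{t^\top Ft},e^{t^\top Qt})$ thus have mean zero. In the limit this minimum equals $e^{t^\top Ft}$. Both right sides vanish, which proves (A5).

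If $\bar\eta=0$, then $u$ is a linear function of $e$ with bounded operator norm. So (A7) also applies to covariances involving $\tilde a^1$. The law of large numbers gives $\operatorname{Var}_A(a^1)=v_0+o_p(1)$. In the limit,

$$
d^r=0,\quad \operatorname{Cov}_A(\tilde a^r,\hat a)=0,\quad
\operatorname{Cov}_A(\tilde a^1,\tilde a^2)=0,\quad
\operatorname{Var}_A(\tilde a^r)=v_0-v_b. \tag{A9}
$$

Under the tilt, the two variables $\tilde a^r-k^\top t$ are now independent $N(0,v_0-v_b)$. All their moments before the limit are bounded, because $e$ is Gaussian. The same two-copy calculation proves (A6). ∎

### Posterior moments

By dominated convergence, the errors in Lemma 3 integrate to $o_p(1)$ against any polynomial in $t$ over a fixed ball.

We first show that $\|F^{-1}\|=O_p(1)$. For $M>M_0$, (A2) and (A5) give

$$
P(|t|\le M_0\mid\mathcal O)\le\frac{\int_{|t|\le M_0}\ell(t)\,dt}{\int_{|t|\le M}\ell(t)\,dt}+o_p(1).
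$$

Take expectations along a subsequence on which $(F,\hat\xi)$ converges in law, and then let $M\to\infty$. If the limiting $F$ is singular, the denominator diverges. By (A3), the limiting $F$ is therefore nonsingular with probability at least $1-C/M_0^4$. Letting $M_0\to\infty$ proves the claim.

The function $\ell$ is thus proportional to the $N(F^{-1}\hat\xi,F^{-1})$ density, with probability tending to one. Apply (A5) on $|t|\le M$, and then remove the truncation using (A3). Up to $o_p(1)$,

$$
\begin{aligned}
E(t\mid\mathcal O)&=F^{-1}\hat\xi,&\qquad \operatorname{Var}(t\mid\mathcal O)&=F^{-1},\\
E(a\mid\mathcal O)&=\hat a+k^\top F^{-1}\hat\xi,&\operatorname{Cov}(t,a\mid\mathcal O)&=F^{-1}k .
\end{aligned} \tag{A10}
$$

The third part of (A5) similarly gives

$$
|E(u\mid\mathcal O)-\hat u|^2=o_p(I). \tag{A11}
$$

By (A2) and (A3), replacing $a$ with $\sqrt I(\Delta^{\rm mr}-\Delta)$ changes first and second posterior moments by $o_p(1)$. A variance is at least the variance explained by linear regression on $t$. Hence

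$$
IV_p\ge k^\top F^{-1}k-o_p(1). \tag{A12}
$$

If $\bar\eta=0$, (A6) gives the more precise statement

$$
IV_p=v_p+o_p(1),\qquad v_p=v_0-v_b+k^\top F^{-1}k. \tag{A13}
$$

### The bootstrap variance

Let $r_{ij}$ be the posterior mean residual, centered at its weighted mean within each period and arm. It is also the result of centering $E(u\mid\mathcal O)$ in that way.

With probability tending to one, this centering is a linear map of bounded norm. The weighted period means of $\hat u$ are zero, and $\hat u$ is independent of $A$. Its weighted arm means are therefore $O_p(I^{-1/2})$. By (A11),

$$
|r-\hat u|^2=o_p(I).
$$

Let $n_i^*$ be the bootstrap multiplicities. The bootstrap deviation of $\widehat\Delta$ is a fixed linear combination of the ratios

$$
\frac{I^{-1}\sum_in_i^*\omega_{ij}\mathbb I(Z_{ij}=z)r_{ij}}{I^{-1}\sum_in_i^*\omega_{ij}\mathbb I(Z_{ij}=z)},\qquad j\in\mathcal J,\quad z\in\{0,1\}.
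$$

Each numerator has bootstrap mean zero and variance $O_p(I^{-1})$. By Hoeffding's inequality, each denominator is within $I^{-1/4}$ of its observed value, except with bootstrap probability at most $2e^{-\sqrt I/C}$. The observed denominators are bounded away from zero with probability tending to one.

Every defined ratio is bounded by $\max|r_{ij}|=O_p(\sqrt I)$, and every numerator by a constant multiple of this. The exceptional resamples, including those discarded, are therefore negligible. Replacing the denominators by their observed values gives

$$
IV_b=I\sum_i\Bigl(\sum_{j\in\mathcal J}w_{ij}r_{ij}\Bigr)^2+o_p(1).
$$

Uniformly in $i$ and $j$, we have $Iw_{ij}=q_{ij}(Z_{ij}-\pi_j)+o_p(1)$. Consequently,

$$
IV_b=\frac1I\sum_i(q_i^\top D_i^\top\hat u_i)^2+o_p(1)=v_b+o_p(1). \tag{A14}
$$

The last step follows from Chebyshev's inequality conditional on $\mathcal Y$.

### Conclusion

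By (A10),

$$
\sqrt I(\widehat\Delta-\Delta)=T+o_p(1),\qquad T=\hat a+k^\top F^{-1}\hat\xi. \tag{A15}
$$

Define $v=\operatorname{Var}_A(T)$, taking $v=1$ if $F$ is singular. Since $c=\lambda-k$,

$$
\begin{aligned}
v&=v_b+2k^\top F^{-1}\lambda-k^\top F^{-1}k\\
&=(v_b-c^\top F^{-1}c)+\lambda^\top F^{-1}\lambda .
\end{aligned} \tag{A16}
$$

The term in parentheses is nonnegative, and $|\lambda|^2\ge1/(J-2)$. Thus $v$ and $1/v$ are bounded in probability.

Given $(f,\eta,e)$, $T$ is a sum of independent centered terms whose third absolute moments sum to $O_p(I^{-1/2})$. The Berry–Esseen theorem gives conditional normality. The remainder in (A15) is also conditionally negligible, by Markov's inequality.

Finally, (A10), (A14) and the first line of (A16) give $IV_{\rm cov}=v+o_p(1)$. ∎

## Appendix 2. Proof of Theorem 2: Variance bounds

**Part (a).** The two summands in (A15) have randomization variances $v_b$ and $k^\top F^{-1}k$. The triangle inequality, (A12) and (A14) give

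$$
\sqrt v\le\sqrt{IV_b}+\sqrt{IV_p}+o_p(1).
$$

This proves the first bound. The second follows from $V_{\rm sum}\le2V_{\rm cal}$.

**Part (b).** By (A13) and (A14), it suffices to bound $(v_b+v_p)/v$ in every subsequential Gaussian limit from Lemma 3. Work conditionally on the limiting covariance, and drop the copy label. By (A8) and (A9), $(\xi-\hat\xi,a-\hat a)$ is uncorrelated with $(\hat\xi,\hat a)$.

Put $W=T-a$. Then

$$
\operatorname{Var}(W)=v_p,\qquad \operatorname{Cov}(\xi,W)=c+k-\lambda=0 .
$$

The variable $a-\lambda^\top Q^{-1}\xi$ has variance $\rho^2v_0$. Hence $\chi=\operatorname{Cov}(a,W)$ satisfies $|\chi|\le\rho\sqrt{v_0v_p}$, and

$$
v=v_0+v_p+2\chi\le(1+\rho)(v_0+v_p). \tag{A17}
$$

Next, $\operatorname{Cov}(\hat a,T)=\operatorname{Cov}(a,T)=v_0+\chi$. Expanding $\operatorname{Var}(\hat a-T/2)\ge0$ gives $v_b\ge v_0+\chi-v/4$. Therefore

$$
v_b+v_p\ge\frac v4+\frac{v_0+v_p}2
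\ge v\left\{\frac14+\frac1{2(1+\rho)}\right\}
=\frac{3+\rho}{4(1+\rho)}\,v .
$$

**Part (c).** If $\rho=0$, then $\chi=0$. Equation (A17) gives $v-(v_b+v_p)=v_0-v_b$, which is nonnegative by (A9).

With one roll-out period, $\lambda=1$ and $a=\xi/Q$ in the limit. The orthogonality used in part (b) then forces $\hat a=\hat\xi/Q$. Thus

$$
v_0=1/Q,\qquad v_b=F/Q^2,\qquad v=1/F .
$$

It follows that $v_0/v=v_b/v_0=1-\kappa$. The variance ratio is $1-\kappa(1-\kappa)$. ∎

## Appendix 3. Proof of Theorem 3: Sharpness

Fix $x\in(0,1)$ and mark $\lfloor xI\rfloor$ clusters.

**Parts (a) and (b).** Take $\Sigma_i=h\,\mathrm{Id}$ in marked clusters and $\Sigma_i=\mathrm{Id}$ elsewhere, with $0<h\le1$. For rational $h$, this arises from independent individual errors and two cell sizes. Let $\mathcal B$ be spanned by the period indicators and the indicators of all cells in marked clusters. Assumption 3 holds because

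$$
I^{-1}E(D^\top HD)\to(1-x)\operatorname{diag}\{\pi_j(1-\pi_j)\}.
$$

Here $\hat e$ is zero in marked clusters. Elsewhere it equals $e$ minus its period mean over unmarked clusters. With $g$ as in (2), the law of large numbers gives

$$
\begin{gathered}
F\to(1-x)\operatorname{diag}\{\pi_j(1-\pi_j)\},\qquad k\to x\lambda,\\
v_b\to g(1-x),\qquad v_0\to g(1-x+xh).
\end{gathered}
$$

Equations (A13), (A14) and (A16) now yield $v\to g/(1-x)$ and

$$
\frac{IV_b}v\to(1-x)^2,\qquad \frac{IV_p}v\to x^2+hx(1-x). \tag{A18}
$$

These limits hold for every $\beta^\circ$ and $\theta^\circ$.

Take $x=1/2$. Since $\lambda^\top Q^{-1}\lambda\to2gh/(1+h)$, the limiting value of $\rho$ is $(1-h)/(1+h)$. This ranges over $[0,1)$. By (A18),

$$
\frac{IV_{\rm cal}}v\to\frac12+\frac h4=\frac{3+\rho}{4(1+\rho)},
$$

which proves part (a).

By Theorem 1 and (A18), the interval in part (b) has at least nominal limiting coverage only if

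$$
G\bigl(1-x,\sqrt{x^2+hx(1-x)}\bigr)\ge1 .
$$

Let $h\downarrow0$. Continuity and homogeneity give $G(s,t)\ge s+t$.

**Part (c).** Take $\Sigma_i=h\,\mathrm{Id}+\mathbf 1\mathbf 1^\top$ in every cluster. Let $\mathcal B$ be spanned by the period indicators and one indicator for each marked cluster. This space is contained in the previous one, so Assumption 3 holds.

Fitting the period effects changes $\hat e$ by $O_p(1)$ in Euclidean norm, which does not affect the limits. Apart from this change, $\hat e_i=e_i$ in unmarked clusters and $\hat e_i=Me_i$ in marked clusters, where $M=\mathrm{Id}-\mathbf 1\mathbf 1^\top/J$. Thus, as $I\to\infty$,

$$
c\to(1-x)\lambda+xE(D_1^\top MD_1)q_1,\qquad v_b\to(1-x)v_0+O(h).
$$

In particular, the limit of $k$ does not depend on $h$.

Since $\Sigma_i^{-1}\succeq M/h$ and $D_i^\top MD_i\succeq(2/J)D_i^\top D_i$, the limit of $F$ is at least

$$
\frac{2(1-x)}{Jh}\operatorname{diag}\{\pi_j(1-\pi_j)\}.
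$$

Its inverse tends to zero as $h\downarrow0$. Meanwhile $v_0\ge\operatorname{Var}(\sum_jq_{1j}Z_{1j})>0$.

By (A13), (A14) and (A16), the limiting value of $IV_{\rm cal}/v$ therefore tends to $1/(1-x)$ as $h\downarrow0$. Letting $x\uparrow1$ completes the proof. ∎
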